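# QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## Exponential Lower Bounds for Exact Solution Formulas That Are Rational, Convex, or of Bounded Depth

The solution of a strictly convex quadratic program is a piecewise linear function of the linear terms of its objective. Markowitz (1956) and Wolfe (1959) follow this function along a line. Dantzig (1961) reaches the required piece by a direct extension of the simplex method. All three pivot afresh for each new set of linear terms. When the quadratic form stays fixed, one may hope to do the work once, and to keep a short *formula* that produces the solution by linear combinations and maxima alone. Feedforward ReLU networks are formulas of this kind.

A formula always exists (Arora et al., 2018). The solution may have exponentially many pieces, even along a line (Gärtner, Jaggi and Maria, 2012). That does not rule out a short formula, since one that reuses its intermediate results can produce $2^n$ pieces with $O(n)$ maxima (Telgarsky, 2016).

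We consider one coordinate of the solution of a program in $n\ge4$ nonnegative variables. After a small random perturbation of any rational positive definite form, using polynomially many bits, the following hold with high probability for every exact formula.

(a) If its weights are rational or algebraic, they occupy at least $2^n$ bits, whatever their signs and whatever the depth.

(b) If it is convex, meaning that intermediate results are reused only with nonnegative weights, it has at least $2^{\lfloor n/2\rfloor-1}$ maxima. The weights may be arbitrary reals and the depth is unrestricted.

(c) If it has $N$ maxima and depth $D$, with arbitrary real weights of either sign, then $(2N+1)^D\ge 2^{n-6}$.

Exponential bounds of types (a) and (c) also hold for an explicit, well conditioned matrix with entries $0,\pm1,4$, whose graph is a tree. The results include programs that Dantzig's algorithm solves in at most $n$ pivots. We do not obtain a superpolynomial bound when arbitrary real weights, mixed signs and unrestricted depth are allowed together.

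The question occurs in three settings.

*Control:* Explicit predictive control stores the solution of a parametric quadratic program (Bemporad et al., 2002). Karg and Lucia (2020) represent it exactly by deep networks, with the aim of saving memory.

*Learning:* A quadratic program can serve as one layer of a network (Amos and Kolter, 2017), and one asks what it costs to replace it by ordinary layers. Convex formulas include the input convex ReLU networks of Amos, Xu and Kolter (2017).

*Complexity:* Hertrich and Sering (2023) give exact networks of polynomial size for maximum flows, and raise the question for other efficiently solvable problems. Exponential lower bounds at unrestricted depth are due to Hertrich and Loho (2024) for convex networks. Black, Hertrich, Kober and Loho (2026) obtain them for general real networks and certain matroids. Both rest on the absence of small linear programming formulations, so they do not apply to the value of a small linear program. Our bounds do apply to such functions.

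## PRELIMINARIES:

Logarithms are to base 2. Let $C$ be a symmetric positive definite $n\times n$ matrix with columns $C_j$, and let $e_j$ be the unit vectors. For $S\subseteq\{1,\dots,n\}$, let $C[S]$ be the principal submatrix on $S$.

PROBLEM: *For fixed $C$ and every $q\in\mathbb R^n$, find the first coordinate $x_1(q)$ of the solution of*

$$(1)\qquad \text{Min}\ \ \tfrac12x^TCx-q^Tx,\qquad x\ge0 .$$

Writing $C=B^TB$ and $q=B^Tb$ shows that this is nonnegative least squares with a fixed design and variable observations. The optimality conditions are

$$(2)\qquad q=Cx-y,\qquad x\ge0,\quad y\ge0,\quad x_jy_j=0 .$$

Call the $2n$ vectors $C_j$ and $-e_j$ the *generators*. Let $K_S$ be the cone generated by the $C_j$ with $j\in S$ and the $-e_j$ with $j\notin S$. These $n$ vectors are independent, so $K_S$ has interior points. For $q\in K_S$ the solution is $x_S=C[S]^{-1}q_S$, and its other coordinates are zero. Thus $x_1(q)$ is linear on $K_S$. If $1\in S$, the coefficient of $q_1$ there is

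$$(3)\qquad \gamma_S=\big(C[S]^{-1}\big)_{11}>0 .$$

When $C$ is rational, let $\Delta$ be the least common multiple of the denominators of the $\gamma_S$, and let $H$ be the largest of these denominators.

**Definition:** A *formula* with $N$ *nodes* is a sequence

$$(4)\qquad h_j=\max(\alpha_j,\alpha_j'),\qquad j=1,\dots,N,$$

in which each *branch* $\alpha_j$ or $\alpha'_j$ has the form

$$(5)\qquad b+\ell^Tq+\sum_{i<j}\lambda_ih_i .$$

Its *output* is one more expression of the form (5), which may use all the nodes.

- The *weights* are the numbers $b$, $\lambda_i$ and the entries of $\ell$.
- The *depth* is the largest number of nodes in a chain in which each occurs with nonzero weight in a branch of the next.
- The formula is *convex* if all $\lambda_i\ge0$, including those of the output. The signs of $b$ and $\ell$ remain free.
- If the weights are algebraic, the *length* is the total number of bits needed to write the nonzero ones. A rational is written as a fraction. Any other algebraic number is specified by data that include an integer polynomial of which it is a root.

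**An Easy Class of Programs.** Suppose that $C$ is a *Stieltjes* matrix, that is, its off-diagonal entries are nonpositive. It is well known that all $C[S]^{-1}$ are then nonnegative. Three classical consequences set the scale for our bounds; see Chandrasekaran (1970) and Cottle and Veinott (1972).

First, start Dantzig's algorithm at $x=0$. When $x_s$ is introduced, the basic variables $x_S$ change at the rate $-C[S]^{-1}(C_s)_S\ge0$. None of them drops, so there are at most $n$ pivots.

Second, $x_1(q)$ is the value of a linear program with $2n$ inequalities:

$$(6)\qquad x_1(q)=\max\{q^Tz:\ z\ge0,\ Cz\le e_1\}.$$

Indeed, (2) gives $q^Tz=x^TCz-y^Tz\le x_1$ for feasible $z$. For $q\in K_S$, equality holds at the feasible point that equals $C[S]^{-1}(e_1)_S$ on $S$ and is zero elsewhere. There are at most $2^{n-1}+1$ such points. Hence there is a convex formula with $2^{n-1}$ nodes, and its length is $2^n$ times a polynomial in the size of $C$.

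Third, let $\mu$ be at least the largest eigenvalue of $C$. The iteration $x\leftarrow\max(0,(I-C/\mu)x+q/\mu)$ is a contraction, and $I-C/\mu$ is nonnegative. So if $C$ has condition number $\kappa$, a convex formula with $O(n\kappa\log(1/\varepsilon))$ nodes has error at most $\varepsilon\|x(q)\|$.

## THE DENOMINATORS OF A FORMULA:

Pivoting divides only by the determinants of the bases that it meets. A formula must provide for all the bases in advance.

The first part of Theorem 1 uses an idea of Alekseev (2021), who bounded the bit size of algebraic proofs by showing that their coefficients must contain exponentially many primes. Averkov, Hojny and Merkert (2025) used denominators to bound the depth of networks.

THEOREM 1: *Let $C$ be rational, and let a formula with $N$ nodes and depth $D$ compute $x_1(q)$ for all $q$. If its weights are algebraic, its length is at least $\log\Delta$. For arbitrary real weights,*

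$$(7)\qquad \log\Delta\le W\big(\tfrac12\log W+\log H\big),\qquad W=(2N+1)^D .$$

PROOF: Selecting one branch at every node turns the output into an affine function of $q$. The points at which a given selection attains all the maxima form a closed set, and finitely many such sets cover $K_S$. One of them therefore meets $K_S$ in a set with interior points. The affine function of that selection is the piece of $x_1(q)$ on $K_S$.

A *path* leads from $q_1$ through a chain of nodes, possibly empty, to the output, and specifies a branch at each node. Its *product* is the product of the weights along it. At most $\sum_{d\le D}(2N)^d\le W$ paths have nonzero product. Expanding the selected expression gives

$$(8)\qquad \gamma_S=\sum_{P}E_{SP}\,\pi_P,\qquad E_{SP}\in\{0,1\},$$

where $P$ runs over these paths and $\pi_P$ is the product of $P$.

Suppose that the weights are algebraic. For a nonzero weight $w$, let $d(w)$ be its denominator, or the absolute value of the leading coefficient of its polynomial. Then $d(w)w$ is an algebraic integer. Let $d$ be the product of the $d(w)$ over all positions in the formula.

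A path uses each position at most once, so every $d\pi_P$ is an algebraic integer. By (8) the rational number $d\gamma_S$ is an algebraic integer, hence an integer. Thus $\Delta$ divides $d$, and $\log d$ is at most the length.

Now let the weights be real. Let the matrix $E$ have rank $k\le W$. Choose a nonsingular $k\times k$ submatrix, with rows $S_1,\dots,S_k$ and determinant $\delta$. Hadamard's inequality gives $|\delta|\le k^{k/2}$.

By Cramer's rule, $\delta$ times any row of $E$ is an integer combination of the chosen rows. By (8), $\delta\gamma_S$ is then an integer combination of $\gamma_{S_1},\dots,\gamma_{S_k}$. Hence $\Delta$ divides the product of $\delta$ and their denominators. So $\Delta\le k^{k/2}H^k$, which proves (7). ∎

**A Program on a Tree.** Large data are not needed to make $\Delta$ large. For $n=2k$ define $C$ by

$$(9)\qquad x^TCx=\sum_{i=1}^k\big(4x_i^2-2x_ix_{k+i}+x_{k+i}^2\big)-2\sum_{i=1}^{k-1}x_ix_{i+1}.$$

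Its graph is a path with one leaf attached to each vertex. The block belonging to the path has eigenvalues $\mu\in(2,6)$, and the eigenvalues of $C$ are those of the matrices $\begin{pmatrix}\mu&-1\\-1&1\end{pmatrix}$. They lie between $0.38$ and $6.2$. So $C$ is a Stieltjes matrix of condition number less than $17$.

We use the following consequence of Selberg's theorem (Lubotzky, 1994, Chapter 4). For every finite generating set $\Sigma$ of $SL_2(\mathbb Z)$ there is an $\eta>0$ such that

$$(10)\qquad \sum_{g\in\Sigma}|gA\setminus A|\ge\eta|A|$$

for every prime $p$ and every subset $A$ containing at most half of $SL_2(\mathbb F_p)$. The set $\Sigma$ need not contain inverses, since $|g^{-1}A\setminus A|=|gA\setminus A|$.

THEOREM 2: *There is a constant $c>0$ such that, for the matrix (9) and all large even $n$, every prime $p\le2^{2cn}$ divides $\Delta$. Every exact formula for $x_1(q)$ satisfies $(2N+1)^D\ge2^{cn}$. If its weights are algebraic, its length is at least $2^{cn}$.*

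PROOF: Only the connected component of $1$ in $S$ affects $\gamma_S$. That component consists of the vertices $1,\dots,l$ of the path, for some $l\le k$, and an arbitrary subset of their leaves.

Eliminating the leaves gives a tridiagonal matrix with off-diagonal entries $-1$. Its diagonal entry $a_i$ is $3$ if the leaf at $i$ is present, and $4$ otherwise. Eliminating the path from its far end then gives

$$(11)\qquad \gamma_S=\frac vu,\qquad \binom uv=M(a_1)\cdots M(a_l)\binom10,\qquad M(a)=\begin{pmatrix}a&-1\\1&0\end{pmatrix}.$$

The matrices have determinant $1$, so $u$ and $v$ are coprime. By induction $0<v<u\le4^l$. Thus $u$ is the denominator of $\gamma_S$, and $\log H\le n$.

The two matrices generate $SL_2(\mathbb Z)$, because

$$U=M(4)M(3)^{-1}=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad U^{-3}M(3)=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

Fix a prime $p$. Let $A_l\subseteq SL_2(\mathbb F_p)$ consist of the products of at most $l$ factors $M(3)$ or $M(4)$. By (10), $|A_{l+1}|\ge(1+\eta/2)|A_l|$ until $A_l$ contains more than half of the group. This happens for some $l=O(\log p)$.

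For that $l$ and any $g$ in the group, the sets $gA_l^{-1}$ and $A_l$ meet. Hence $A_{2l}$ is the whole group. In particular, some nonempty product of $O(\log p)$ factors has upper left entry zero modulo $p$.

If $c$ is small enough, this product has at most $k$ factors whenever $p\le2^{2cn}$. By (11) all these primes divide $\Delta$. Chebyshev's estimate $\sum_{p\le X}\log p=\Omega(X)$ gives $\log\Delta=\Omega(2^{2cn})$. Both remaining assertions follow from Theorem 1 and $\log H\le n$. ∎

**Perturbed Programs.** When the $\gamma_S$ are distinct, a small change in one entry of $C$ makes their denominators nearly coprime.

THEOREM 3: *Let $n\ge4$ and $0<\varepsilon<1$, and let $C$ be rational. Suppose that the $2^{n-1}$ numbers $\gamma_S$ are distinct, with numerators and denominators at most $2^h$. Let $R=2^r$, where the integer $r\ge h$ satisfies*

$$(12)\qquad (n+2+\log r)^2+1\le\varepsilon r/2 .$$

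*Add $t/R^2$ to the entry $c_{11}$, with $t$ uniform in $\{R+1,\dots,2R\}$. With probability at least $1-\varepsilon$, every exact formula for the new $x_1(q)$ satisfies $(2N+1)^D\ge2^{n-6}$, and has length at least $2^n$ if its weights are algebraic.*

PROOF: Put $m=2^{n-1}$, and write $R^2/\gamma_S=a_S/b_S$ in lowest terms. Then $a_S\le R^22^h$ and $b_S\le2^h$. The number $1/\gamma_S$ is a Schur complement, and the perturbation increases it by $t/R^2$. So the new coefficient is

$$(13)\qquad \gamma'_S=\frac{R^2b_S}{L_S},\qquad L_S=a_S+b_St,\qquad R<L_S\le2^{4r}.$$

Let $\Delta$ and $H$ now refer to the new matrix. Then $\log H\le4r$. Since $b_S$ and $L_S$ are coprime, each $L_S$ divides $R^2\Delta$.

For $T\ne S$, a common divisor of $L_S$ and $L_T$ divides $a_Sb_T-a_Tb_S$. This integer is nonzero, does not depend on $t$, and has absolute value at most $2^{4r}$. Put

$$M_S=\prod_{T\ne S}|a_Sb_T-a_Tb_S|,\qquad \lambda=2^{n+1}r .$$

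Then $\log M_S\le\lambda$, and $\lambda\le R$ by (12).

Form the least common multiple of the $L_S$ by adjoining them one at a time. The greatest common divisor of $L_S$ with the multiple formed so far divides $M_S$. Hence

$$(14)\qquad \log\Delta+2r\ \ge\ \sum_S\big(\log L_S-\log\gcd(L_S,M_S)\big).$$

Since $a_S$ and $b_S$ are coprime, a prime power $p^e$ divides $L_S$ for at most one residue class of $t$ modulo $p^e$. This event has probability at most $p^{-e}+1/R$. Summing over the prime powers that divide $M_S$ gives

$$\mathbb E\,\log\gcd(L_S,M_S)\ \le\ \sum_{p\mid M_S}\frac{\log p}{p-1}+\frac{\log M_S}{R}.$$

There are at most $\lambda$ primes in the sum, and $(\log j)/(j-1)$ decreases for $j\ge2$. The right side is therefore at most

$$\sum_{j=2}^{\lambda+1}\frac{\log j}{j-1}+1\ \le\ (1+\log\lambda)^2+1\ \le\ \varepsilon r/2 .$$

By Markov's inequality, the terms subtracted in (14) total at most $mr/2$ with probability at least $1-\varepsilon$. In that event

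$$\log\Delta\ \ge\ mr/2-2r\ \ge\ r\,2^{n-3}.$$

Condition (12) implies $r\ge\max(8,n)$, so Theorem 1 gives the bound on the length. If $W\le2^n$, then (7) gives $r2^{n-3}\le5rW$. So $W\ge2^{n-6}$ in every case. ∎

## CONVEX FORMULAS:

For convex formulas we can count the nodes directly, with no assumption on the precision of the weights or on the depth. Jerrum and Snir (1982) proved exponential bounds for circuits of maxima and sums, in which multiplication by real constants is not available. The step below that discards rarely used branches is in the spirit of the bottleneck counting of Haken (1995).

THEOREM 4: *Let $n\ge2$, and suppose that every square submatrix of $C$ is nonsingular. Every convex formula with real weights that computes $x_1(q)$ for all $q$ has at least $2^{\lfloor n/2\rfloor-1}$ nodes.*

PROOF: Let $F$ be the output. Since $F(sq)=sF(q)$ for $s>0$, dividing by $s$ and letting $s\to\infty$ shows that the constants $b$ may be set to zero. Every node and every branch is then convex and positively homogeneous, hence subadditive.

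For a function $g$, let $\hat g\in\mathbb R^{2n}$ list its values at the generators. Let $V$ be the subspace of those $\hat g$ for which $g$ is linear. We first note that

$$(15)\qquad \text{every nonzero vector of } V \text{ has at least } n+1 \text{ nonzero entries.}$$

Such a vector has the form $(Cz,-z)$. If $z$ has $j\ge1$ nonzero entries, then $Cz$ has at most $j-1$ zero entries, since otherwise a $j\times j$ submatrix of $C$ would be singular. This proves (15).

*Branches used by a basis.* Fix $S\ni1$. Let $d_1,\dots,d_n$ be the generators of $K_S$, and let $q^S$ be their sum. At each node select a branch that attains the maximum at $q^S$. We say that $S$ *uses* the following:

- every node with positive weight in the output;
- the selected branch of every node that it uses;
- every node with positive weight in a branch that it uses.

Call $g$ *tight* if $g(q^S)=\sum_ig(d_i)$. The output is tight, because it is linear on $K_S$. If an expression (5) is tight, subadditivity forces every node with positive weight in it to be tight. If $h$ is a tight node with selected branch $\alpha$, then

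$$\sum_ih(d_i)=h(q^S)=\alpha(q^S)\le\sum_i\alpha(d_i)\le\sum_ih(d_i).$$

Thus $\alpha$ is tight, and $\alpha(d_i)=h(d_i)$ for each $i$. Working down from the output, we conclude that $\hat h-\hat\alpha$ vanishes at the generators of $K_S$ whenever $S$ uses the branch $\alpha$ of $h$.

For such a branch $\alpha=\ell^Tq+\sum_i\lambda_ih_i$, define recursively

$$(16)\qquad \rho_S(h)=(\hat h-\hat\alpha)+\sum_{\lambda_i>0}\lambda_i\,\rho_S(h_i).$$

Induction on the nodes gives

$$(17)\qquad \hat h-\rho_S(h)\in V,\qquad \rho_S(h)\ \text{vanishes at the generators of }K_S .$$

*Discarding rare branches.* Put $k=\lfloor n/2\rfloor+1$, and begin with all $2^{n-1}$ sets $S\ni1$. As long as some branch is used by at least one and at most $2^{n-k}$ of the remaining sets, discard the sets that use it.

Each branch causes this at most once, so at most $2N\cdot2^{n-k}$ sets are discarded. At the end, every branch used by a surviving set is used by more than $2^{n-k}$ surviving sets.

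*Agreement among the survivors.* We claim that $\rho_S(h)$ is the same for all surviving $S$ that use $h$. Assume this for the nodes before $h$, and let $\alpha$ be a branch of $h$ used by a survivor. By (16), all survivors that use $\alpha$ give the same vector $\rho$.

By (17), a nonzero entry of $\rho$ at $C_j$ forces $j\notin S$ for all these sets. A nonzero entry at $-e_j$ forces $j\in S$. At most $2^{n-k}$ sets can satisfy $k$ such requirements. Therefore $\rho$ has at most $k-1$ nonzero entries.

If the other branch of $h$ is also used by a survivor, it gives a vector $\rho'$ with the same bound. By (17), $\rho-\rho'$ lies in $V$. It has at most $2k-2\le n$ nonzero entries, so it is zero by (15). This proves the claim.

*Counting the survivors.* Write $F=\ell^Tq+\sum_i\lambda_ih_i$. By the claim, the vector $\rho=\sum_{\lambda_i>0}\lambda_i\rho_S(h_i)$ is the same for all survivors. By (17), $\hat F-\rho$ lists the values of a single linear function, which agrees with $F$ at the generators of every surviving $K_S$. So $x_1(q)$ has the same linear piece on all these cones.

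On the other hand, the coefficients of the piece on $K_S$ are the entries of the first row of $C[S]^{-1}$, and are zero outside $S$. Those entries are nonzero, since their cofactors are nonzero. The piece therefore determines $S$, and at most one set survives. Hence

$$2N\cdot2^{n-k}\ge2^{n-1}-1 .$$

Since $N$ is an integer and $2\le k\le n$, this gives $N\ge2^{k-2}$. ∎

The hypotheses of Theorems 3 and 4 hold for nearly all data, which gives the result announced at the start.

THEOREM 5: *Let $C^o$ be a rational positive definite matrix of order $n\ge4$, and let $0<\varepsilon<\frac12$. Let $\sigma>0$ be rational and less than the least eigenvalue of $C^o$. Form $C$ in two steps.*

*STEP 1. Put $G=\lceil2n4^n/\varepsilon\rceil$. For each $i\le j$, subtract from $c^o_{ij}=c^o_{ji}$ an independent uniform element of $\{\sigma g/(nG):g=1,\dots,G\}$.*

*STEP 2. Add $t/R^2$ to $c_{11}$ as in Theorem 3. Here $r$ is fixed in advance, large enough for every outcome of Step 1, and such that $2/R\le\sigma$.*

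*Then $C$ is positive definite and within $2\sigma$ of $C^o$ in norm. It is a Stieltjes matrix if $C^o$ is. Its bit size can be taken polynomial in the bit sizes of $C^o$ and $\sigma$ and in $1/\varepsilon$. With probability at least $1-2\varepsilon$, statements* (a), (b) *and* (c) *hold for every exact formula for $x_1(q)$.*

PROOF: Step 1 lowers every entry and changes the matrix by at most $\sigma$ in norm. Step 2 raises one diagonal entry by at most $\sigma$. By Cramer's rule a polynomially bounded $h$ serves for all outcomes of Step 1, so $r$ can be taken polynomially bounded as well. This proves the assertions about $C$.

Consider two families of polynomials in the entries of a symmetric matrix. The first consists of all minors. None vanishes identically, since all minors of the Cauchy matrix $[1/(i+j)]$ are nonzero.

The second consists of

$$\det C[S\setminus1]\,\det C[T]-\det C[T\setminus1]\,\det C[S],\qquad S\ne T,\quad 1\in S\cap T .$$

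For a positive definite matrix, this vanishes exactly when $\gamma_S=\gamma_T$. To see that it does not vanish identically, take $c_{11}=4^{n+1}$, take $c_{1j}=c_{j1}=2^j$ and $c_{jj}=1$ for $j>1$, and set the other entries to zero. The numbers $1/\gamma_S=c_{11}-\sum_{j\in S\setminus1}4^j$ are then distinct.

The degrees in the two families total at most $2n4^n$. A nonzero polynomial of degree $d$ vanishes with probability at most $d/G$ when its variables are independent and uniform on sets of size $G$. Apply this to the second family after Step 1. Apply it also, for each fixed $t$, to the first family after Step 2.

With probability at least $1-\varepsilon$, none of these polynomials vanishes. Theorem 4 then gives (b). Theorem 3 gives (a) and (c), apart from a further probability of at most $\varepsilon$. ∎

## CONCLUSION:

For a perturbed Stieltjes matrix, $n$ pivots solve the program for any $q$. Yet with high probability no exact formula with rational weights is shorter, by more than a polynomial factor, than the list of the solutions for all bases. Taking $C^o=I$ shows that this occurs with condition numbers arbitrarily close to $1$. By (6), the same bounds hold for the value of a linear program with $2n$ inequalities. In particular, a polytope with at most $2n$ facets can have a support function that needs $2^{\Omega(n)}$ nodes in every input convex ReLU network.

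The bounds concern exact formulas. This restriction is necessary, because the well conditioned examples have short approximations.

The case left open is the number of nodes when the weights are unrestricted reals of either sign and the depth is of order $n/\log n$ or more. Any formula with polynomially many nodes for the programs of Theorem 5 would have to be that deep and nonconvex, and would have to contain weights that are transcendental or exponentially long.
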